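# Minimax Generalization from Observational Studies with Many Sites of Unequal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects are often generalized from a sample of sites, such as hospitals, to the population of all sites. In an observational study each site may have its own confounding mechanism. We determine how accurately a mean potential outcome can then be estimated. Sites are sampled at random, their sizes are fixed in advance, and their inverse propensity scores and outcome regressions are Hölder functions of $d$ confounders, with known non-integer exponents whose average is $s$. For every list of site sizes we give an explicit formula for the minimax rate. It is sharp up to constants when the covariate subdensity of the treated is a known constant, and up to a factor $n^{o(1)}$ when it is only bounded above and below. Here $n$ is the total sample size. Equal site sizes never permit $\sqrt n$-consistency. When $s>d/4$, sizes following a power law do permit it, and we find the exact range of exponents that work. When $s=d/4$, the best rate over all choices of sizes in the first model is $(\log n)/\sqrt n$.

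## 1 Introduction

An effect estimated in a source study is useful only insofar as it applies to the population in which decisions are made. Many studies recruit at several sites, and the site is often both an effect modifier and a determinant of how treatment is assigned. This creates a conflict. Representing the target population calls for many sites, while removing confounding calls for many subjects at each site.

Zeng, Kennedy, Bodnar and Naimi (2023) studied the generalization functional
$$\psi=\mathbb E\big[\mathbb E\{\mu(V,W)\mid V\}\big],$$
where $V$ contains effect modifiers, $W$ contains confounders recorded only in the source, and $\mu$ is the outcome regression. When both populations record the same $d$ covariates, they proved the lower bound $n^{-1/2}+n^{-4s/(4s+d)}$ and gave conditions under which a quadratic estimator attains it. For discrete $V$, they noted that the usual theory applies within each level. This settles the case of a fixed number of well-sampled levels. It does not cover a variable such as the site, whose levels are so numerous that only a sample of them can be visited.

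In this work we solve the latter problem for $m$ randomly sampled sites of arbitrary fixed sizes $n_1,\dots,n_m$. We prove lower bounds and construct estimators in two models. The first uses the normalization of Zeng et al., in which the covariate density times the propensity score equals $1/2$. In the second this product is unknown, varies between sites, and has no smoothness. Optimizing over the sizes, with $n$ subjects in total, gives the following root mean squared errors.

| Model | Best equal sizes | Best sizes, $s<d/4$ | Best sizes, $s=d/4$ | Best sizes, $s>d/4$ |
|---|---|---|---|---|
| Known product | $n^{-4s/(8s+d)}$ | $n^{-4s/(4s+d)}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| Unknown product | $n^{-2s/(4s+d)+o(1)}$ | $n^{-2s/d+o(1)}$ | $n^{-1/2+o(1)}$ | $n^{-1/2}$ |

Thus the single-population lower bound can be raised by a power of $n$ for every balanced study. With well-chosen unequal sizes, heterogeneity between sites does not change the rate in the first model, except for a logarithm at the threshold.

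Several lines of work are closely related. Minimax theory for one population is due to Robins et al. (2008, 2009), building on Birgé and Massart (1995), and our perturbations at a single resolution are of their type. Liu et al. (2017) obtained $\sqrt n$-consistency in one population for $s>d/4$ without density smoothness. Hou and Li (2026) showed that a rough density can slow the estimation of conditional effects. For unknown densities we use moment matching, as in Lepski et al. (1999) and Zeng et al. (2024), and polynomial approximation of an inverse Gram matrix, as in Robins et al. (2008) and Kong and Valiant (2018).

Work on study design usually optimizes an asymptotic variance (Armstrong, 2022; Wang et al., 2023). In standard mixed models for multicenter trials, unequal sizes reduce efficiency (van Breukelen et al., 2007). The idea that unequal inner sample sizes can accelerate the estimation of a nested expectation comes from multilevel Monte Carlo (Heinrich, 2001; Giles, 2015; Blanchet and Glynn, 2015), and our estimator uses its telescoping sum. Our contribution is the minimax formula for arbitrary sizes, including a lower bound that adds up the difficulty of all resolutions. We are not aware of an earlier result of this kind for causal functionals.

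Section 2 describes the setting. Sections 3 and 4 give the lower bounds and the estimators. Section 5 derives the consequences for site sizes, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries

In this section we define the sampling scheme, the target and the two models.

### 2.1 Data Structure

A subject contributes $Z=(W,A,Y)$, with confounders $W\in[0,1]^d$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. A site is described by its distribution $P$ of $Z$. A population of sites is a probability measure $\Lambda$ on such distributions.

Fix integers $\mathbf n=(n_1,\dots,n_m)$, each at least 2, and let $n=\sum_v n_v$. Sites $P_1,\dots,P_m$ are drawn independently from $\Lambda$. At site $v$ we observe $n_v$ independent draws from $P_v$. In particular, the size of a site carries no information about its distribution.

### 2.2 Effect of Interest

For a site $P$, let $f$ be the density of $W$, and put
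$$\pi(w)=P(A=1\mid W=w),\qquad \mu(w)=\mathbb E_P(Y\mid W=w,A=1).$$
Under consistency, positivity and no unmeasured confounding within sites, the mean outcome under treatment at that site is $\tau(P)=\int\mu f$. Our target is
$$\psi(\Lambda)=\int\tau(P)\,d\Lambda(P).$$
This is the generalization functional with $V$ equal to the site.

### 2.3 Nuisance Functions & Other Notation

Write $a=1/\pi$ and $g=f\pi$, so that $\tau(P)=\int a\mu g$. Fix $C_H\ge3$ and $0<\epsilon\le1/4$. A function is $\alpha$-smooth if it and its derivatives up to order $\lfloor\alpha\rfloor$ are bounded by $C_H$, and the derivatives of that order are $(\alpha-\lfloor\alpha\rfloor)$-Hölder with constant $C_H$. For non-integers $\alpha,\beta>0$, define
$$\mathcal P_{\rm un}=\{P:\ a\text{ is }\alpha\text{-smooth},\ \mu\text{ is }\beta\text{-smooth},\ \epsilon\le g\le1/\epsilon\},$$
$$\mathcal P_{\rm kn}=\{P\in\mathcal P_{\rm un}:\ g=1/2\}.$$
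Let $R_{\rm kn}(\mathbf n)$ and $R_{\rm un}(\mathbf n)$ denote
$$\inf_{\hat\psi}\sup_\Lambda\big[\mathbb E\{\hat\psi-\psi(\Lambda)\}^2\big]^{1/2},$$
where $\Lambda$ ranges over populations supported on the corresponding model. Clearly $R_{\rm kn}\le R_{\rm un}$.

We write
$$s=(\alpha+\beta)/2,\qquad\gamma=\min(\alpha,\beta),\qquad\bar\gamma=\max(\alpha,\beta).$$
For $j\ge0$, let $\mathcal D_j$ be the partition of $[0,1]^d$ into cubes of side $h_j=2^{-j}$. The symbol $\mathbb U_K$ denotes an average over ordered tuples of distinct observations in a sample of size $K$. Constants in $\lesssim$ and $\asymp$ may depend on $(d,\alpha,\beta,C_H,\epsilon)$ and on other fixed exponents, but never on $m$ or the site sizes.

## 3 Minimax Lower Bounds

The behavior of the nuisance functions at resolution $h_j$ can contribute an amount of order $h_j^{2s}$ to $\tau(P)$. We measure what a site of size $K$ reveals about this contribution by
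$$I_j(K)=\min\big\{1,\ Kh_j^{2\bar\gamma},\ K^2h_j^{4s+d}\big\}.$$
The first entry reflects that even a fully known site is only one draw from $\Lambda$. The second is the information available if the rougher nuisance function were known. The third is the information in pairs of subjects who share a cube. Define
$$r_{\rm kn}(\mathbf n)^2=\sum_{j\ge0}\frac{h_j^{4s}}{1+\sum_{v=1}^m I_j(n_v)}.\tag{1}$$

**Theorem 1 (Known subdensity).** For every $\mathbf n$, we have $R_{\rm kn}(\mathbf n)\gtrsim r_{\rm kn}(\mathbf n)$.

A construction at one resolution gives only the largest term of (1). To obtain the sum, we perturb every site at all resolutions simultaneously. The distinction matters because the best designs at $s=d/4$ make about $\log n$ terms comparable.

When $g$ is unknown, a site is of little use at resolutions where it has far fewer subjects than cubes. Let $C_1$ be the constant in Lemma 1 below, and put
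$$\tilde I_j(K)=I_j(K)\,\mathbf 1\{K\ge C_1(j+1)h_j^{-d}\}.$$
Define $r_{\rm un}(\mathbf n)$ by (1) with $\tilde I_j$ in place of $I_j$.

**Theorem 2 (Unknown subdensity).** For each $\eta>0$ there is $c_\eta>0$ such that $R_{\rm un}(\mathbf n)\ge c_\eta n^{-\eta}r_{\rm un}(\mathbf n)$ for every $\mathbf n$.

Both proofs use only binary outcomes, with $\pi$ and $\mu$ taking values in $[1/4,3/4]$.

## 4 Higher-Order Estimation

We now construct estimators that attain these rates. The first step is to split the site effect into increments that can be estimated without bias.

**Lemma 1.** In each model there are functionals $\delta_j$ such that
$$\tau(P)=\sum_{j\ge0}\delta_j(P),\qquad|\delta_j(P)|\lesssim h_j^{2s}.$$
They have unbiased estimators $\hat\delta_j$, based on $K$ observations from $P$, with
$$\mathbb E_P\hat\delta_j^2\lesssim h_j^{4s}+\frac{h_j^{2\gamma}}K+\frac{h_j^{-d}}{K^2}\asymp\frac{h_j^{4s}}{I_j(K)}.\tag{2}$$
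In $\mathcal P_{\rm kn}$ this holds for all $K\ge2$. In $\mathcal P_{\rm un}$ it holds for $K\ge C_1(j+1)h_j^{-d}$, where $C_1\ge2$ is a sufficiently large constant.

The estimator $\hat\delta_j$ is a U-statistic of order two in the first model and of order $O(j+1)$ in the second. Let $\iota_{jv}$ equal $I_j(n_v)$ or $\tilde I_j(n_v)$, according to the model. Set
$$M_j=1+\sum_{v=1}^m\iota_{jv},\qquad J=\Big\lceil\frac{\log_2n}{4s}\Big\rceil,\qquad \hat\psi=\sum_{j=0}^J\sum_{v=1}^m\frac{\iota_{jv}}{M_j}\,\hat\delta_{jv}.\tag{3}$$
Here $\hat\delta_{jv}$ is computed at site $v$, and terms with zero weight are omitted.

**Theorem 3.** For every $\mathbf n$, the maximal root mean squared error of (3) is $\lesssim r_{\rm kn}(\mathbf n)$ in the first model and $\lesssim r_{\rm un}(\mathbf n)$ in the second. Consequently,
$$R_{\rm kn}(\mathbf n)\asymp r_{\rm kn}(\mathbf n),\qquad R_{\rm un}(\mathbf n)=n^{o(1)}r_{\rm un}(\mathbf n).$$

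Unlike a conventional meta-analysis, (3) weights the sites differently at each resolution. Small sites estimate the coarse part of the effect, which can vary most between sites. A few large sites estimate the average confounding bias that the coarse adjustment leaves behind.

**Remark 1 (Transportation).** Suppose each site also has observed characteristics $U$, and the target is $\mathbb E\{w(U)\tau(P)\}$ for a known bounded density ratio $w$. The same rates hold. For the upper bounds, multiply $\hat\delta_{jv}$ by $w(U_v)$. For the lower bounds, take $P$ independent of $U$.

## 5 Choice of Site Sizes

In this section we evaluate the formulas, beginning with balanced studies.

**Corollary 1.** For every $\mathbf n$,
$$R_{\rm kn}(\mathbf n)\gtrsim m^{-1/2}+\Big(\sum_v n_v^2\Big)^{-2s/(4s+d)}.\tag{4}$$
If all sites have size $K$, then (4) is sharp up to constants, and
$$R_{\rm un}(\mathbf n)=n^{o(1)}\big(m^{-1/2}+K^{-2s/d}\big).$$
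With equal sizes and at most $n$ subjects, the best rates are therefore $n^{-4s/(8s+d)}$ and $n^{-2s/(4s+d)+o(1)}$, respectively.

By (4), the rate $n^{-1/2}$ requires both $m\asymp n$ and $\sum_vn_v^2\gtrsim n^{1+d/(4s)}$. The average site size must stay bounded while the variance of the sizes grows polynomially. This suggests the power law
$$n_v=\big\lceil2(m/v)^\zeta\big\rceil,\qquad v=1,\dots,m,\tag{5}$$
with a fixed exponent $\zeta>0$. Define
$$s'=\min\{s,\ \gamma+d/4\},\qquad\zeta_*=\frac{4s'+d}{8s'}.$$

**Corollary 2.** Among all lists of sizes with at most $n$ subjects,
$$\min_{\mathbf n}R_{\rm kn}(\mathbf n)\asymp\begin{cases}n^{-4s/(4s+d)},&s<d/4,\\ n^{-1/2}\log n,&s=d/4,\\ n^{-1/2},&s>d/4.\end{cases}$$
These rates are attained by (5), with $\zeta$ strictly between $1$ and $\zeta_*$ if $s\ne d/4$, and with $\zeta=1$ if $s=d/4$. In the second model the minimum is of order $n^{-1/2}$ if $s>d/4$, and equals $n^{-2s/d+o(1)}$ otherwise.

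The proof also shows that Zipf's law, $\zeta=1$, is within a factor of order $\sqrt{\log n}$ of the optimum in the first model. This choice requires no knowledge of the smoothness or the dimension.

**Corollary 3.** Suppose $s>d/4$. In either model, the minimax risk for the sizes (5) is $O(n^{-1/2})$ as $m\to\infty$ if and only if $\zeta_*<\zeta<1$.

The classical single-population rate depends on $\alpha$ and $\beta$ only through their average. Corollary 3 shows that this is no longer true with many sites. For example, let $d=4$ and $s=3/2$. The threshold $\zeta_*$ is $5/6$ when $\alpha=\beta=3/2$, but it is $9/10$ when $(\alpha,\beta)=(1/4,11/4)$. In both cases equal sizes give at best $n^{-3/8}$.

## 6 Discussion

We have characterized the minimax rate for generalizing from randomly sampled sites with site-specific confounding. The rate depends on the whole list of site sizes, and the best lists are highly unbalanced.

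The lower bounds remain valid in any larger model. The upper bounds rely on sizes being unrelated to the site distributions, since a bias correction learned at large sites is applied to small ones. An investigator can ensure this by assigning feasible enrollment targets at random. It may fail when large hospitals differ systematically from small ones. Our estimators also use the smoothness exponents, and we have not studied adaptation or confidence intervals. Finally, we have not determined the $n^{o(1)}$ factor for general sizes when $g$ is unknown.

# Appendix

## A Background

### A.1 Two-Point Bounds

We use Le Cam's method (Tsybakov, 2009, Chapter 2) in the following form. Given two populations $\Lambda_0,\Lambda_1$, let $\chi_v^2$ be the chi-squared divergence of the law of the data at site $v$ under $\Lambda_1$ from its law under $\Lambda_0$. Then the minimax risk $R$ satisfies
$$\sum_v\chi_v^2\le\log2\quad\Longrightarrow\quad R\ge\tfrac14|\psi(\Lambda_1)-\psi(\Lambda_0)|.\tag{6}$$
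Indeed, the divergence for the whole sample is $\prod_v(1+\chi_v^2)-1\le1$, so the total variation distance is at most $1/2$.

Write $H^2(\mathbb Q_+,\mathbb Q_-)=\int(\sqrt{q_+}-\sqrt{q_-})^2$. This quantity is jointly convex, subadditive over products, and at most the Kullback–Leibler divergence. If $\omega$ is a uniform sign and the data have law $\mathbb Q_\omega$, then
$$\mathbb E\big[\mathbb E(\omega\mid\text{data})^2\big]=\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le H^2(\mathbb Q_+,\mathbb Q_-).\tag{7}$$

### A.2 Summation over Resolutions

In either model, set
$$b_j=h_j^{2s}/M_j,\qquad e_j=h_j^{4s}/M_j,\qquad r^2=\sum_je_j.$$
Note that $r^2\ge e_0\ge1/(m+1)\ge1/n$. The next lemma is used in both the upper and the lower bound.

**Lemma 2.** We have
$$\Big(\sum_jb_j\Big)^2+\sum_{v=1}^m\Big(\sum_jb_j\sqrt{\iota_{jv}}\Big)^2\lesssim r^2.$$

*Proof.* Add an index $v=0$ with $\iota_{j0}=1$, so that $M_j=\sum_{v=0}^m\iota_{jv}$. Give each pair $(j,v)$ with $\iota_{jv}>0$ a type $\rho\in\{0,\,2\bar\gamma,\,4s+d\}$, namely the exponent of $h_j$ in an entry attaining the minimum that defines $I_j(n_v)$. Pairs with $v=0$ have type 0. At the cost of a factor 3, we may treat the types separately.

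Fix $\rho$ and $j\le l$, and let $x=h_l/h_j$. Let $S$ be the set of $v$ for which both $(j,v)$ and $(l,v)$ have type $\rho$. On $S$ we have $\iota_{lv}=x^\rho\iota_{jv}$, so
$$\sum_{v\in S}\sqrt{\iota_{jv}\iota_{lv}}\le\min\{x^{\rho/2}M_j,\ x^{-\rho/2}M_l\}.$$
The number $\rho/2-2s$ equals $-2s$, $-\gamma$ or $d/2$, and is never zero. Hence
$$b_jb_l\sum_{v\in S}\sqrt{\iota_{jv}\iota_{lv}}\le\min\{e_lx^{\rho/2-2s},\ e_jx^{2s-\rho/2}\}\le(e_j+e_l)\,2^{-(l-j)\min(\gamma,\,d/2)}.$$
Summing over $j\le l$ completes the proof. ∎

### A.3 Information at One Resolution

Given functions $g,u,z$, let $P(g,u,z)$ assign the following densities in $w$:
$$g(1+u)\ \text{ to }(A,Y)=(0,0),\qquad \tfrac12g(1+z)\ \text{ to }(1,1),\qquad\tfrac12g(1-z)\ \text{ to }(1,0).$$
Suppose $g\in[1/4,3/4]$, $|u|,|z|\le1/2$, $\int g=1/2$ and $\int gu=\int gz=0$. Then this is a probability distribution, and
$$f\pi=g,\qquad a=2+u,\qquad\mu=\frac{1+z}2,\qquad\tau=\frac12+\frac12\int guz.\tag{8}$$

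Fix a nonzero $C^\infty$ function $B$ with $|B|\le1$ and $\int B=0$, compactly supported in $(0,1/2)\times(0,1)^{d-1}$. For a cube $D$, let $B_D$ be its translate and dilate to $D$, with the same height. Thus $B_D$ is supported in the left half of $D$.

**Lemma 3.** Fix $j$, $0<c\le1/4$ and signs $(\sigma_D)_{D\in\mathcal D_j}$. Let $(g,u_0,z_0)$ satisfy the conditions above, with $|u_0|,|z_0|\le1/4$ and $\int gB_D=0$ for all $D\in\mathcal D_j$. For $\omega=\pm1$, put
$$u=u_0+ch_j^\alpha\sum_D\lambda_DB_D,\qquad z=z_0+\omega ch_j^\beta\sum_D\sigma_D\lambda_DB_D.$$
Let $\mathbb Q_\omega$ be the average of $P(g,u,z)^{\otimes K}$ over independent uniform signs $\lambda_D$. Then $H^2(\mathbb Q_+,\mathbb Q_-)\lesssim I_j(K)$.

*Proof.* Write $h=h_j$. We bound $H^2$ by a multiple of each entry of $I_j(K)$. The first bound is $H^2\le2$.

For the second, condition on $(\lambda_D)$ if $\beta\ge\alpha$, and on $(\omega\sigma_D\lambda_D)$ otherwise. The conditioning vector has the same law for both values of $\omega$. Given this vector, the two single-observation densities are bounded below and differ by $O(h^{\bar\gamma})$. Convexity and subadditivity give $H^2\lesssim Kh^{2\bar\gamma}$.

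For the third we may assume $Kh^{d+2\gamma}\le1$, since otherwise the second entry is smaller. Relative to $P_0=P(g,u_0,z_0)$, one observation has density $1+\sum_D\lambda_D(x_D+\omega y_D)$, where
$$x_D=\frac{ch^\alpha(1-A)B_D(W)}{1+u_0(W)},\qquad y_D=\frac{ch^\beta\sigma_DA(2Y-1)B_D(W)}{1+(2Y-1)z_0(W)}.$$
These variables are bounded by $1/3$ and have mean zero under $P_0$. At most one of them is nonzero for any observation.

After $t$ observations, set
$$F_D=\sum_{i\le t}\operatorname{artanh}x_D(Z_i),\qquad G_D=\sum_{i\le t}\operatorname{artanh}y_D(Z_i).$$
The likelihood factorizes over cubes, so the posterior mean of $\lambda_D$ is $\tanh(F_D+\omega G_D)$. The conditional density of the next observation is therefore
$$1+\sum_D(x_D+\omega y_D)\tanh(F_D+\omega G_D)\ge2/3.$$
Since $\tanh$ is odd and 1-Lipschitz, the versions with $\omega=\pm1$ differ by at most $2\sum_D(|x_DG_D|+|y_DF_D|)$. Apply the chain rule for Kullback–Leibler divergence, and bound each conditional divergence by the chi-squared divergence. This gives
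$$H^2\lesssim\sum_{t<K}\sum_Dh^d\big(h^{2\alpha}\,\mathbb E_+G_D^2+h^{2\beta}\,\mathbb E_+F_D^2\big).$$

Given $\lambda$, the summands of $F_D$ are independent with second moment $O(h^{d+2\alpha})$. Their mean is
$$\mathbb E_{P_0}\{(1+\lambda_Dx_D)\operatorname{artanh}x_D\}=O(\mathbb E_{P_0}x_D^2)=O(h^{d+2\alpha}).$$
Thus $\mathbb E_+F_D^2\lesssim Kh^{d+2\alpha}+(Kh^{d+2\alpha})^2\lesssim Kh^{d+2\alpha}$. Likewise $\mathbb E_+G_D^2\lesssim Kh^{d+2\beta}$. There are $h^{-d}$ cubes, so $H^2\lesssim K^2h^{4s+d}$. ∎

## B Proof of Theorem 1

Take $g=1/2$ and
$$u=c\sum_{j\ge0}h_j^\alpha\sum_{D\in\mathcal D_j}\lambda_DB_D,\qquad z=c\sum_{j\ge0}\omega_jh_j^\beta\sum_{D\in\mathcal D_j}\lambda_DB_D,$$
where all $\lambda_D$ and $\omega_j$ are signs.

Let $k=\lfloor\alpha\rfloor$. Since $0<\alpha-k<1$, the derivatives of $u$ up to order $k$ are $O(c)$. The increments of those of order $k$ are at most a constant times
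$$c\sum_jh_j^{\alpha-k}\min\{1,\|w-w'\|/h_j\}\lesssim c\|w-w'\|^{\alpha-k}.$$
The same argument applies to $z$. We can therefore fix $c>0$ such that $c\sum_jh_j^\gamma\le1/4$ and $P(g,u,z)\in\mathcal P_{\rm kn}$ for all signs.

Under $\Lambda_0$, all signs are independent and uniform. Under $\Lambda_1$, their law has density
$$1+t\sum_jb_j\omega_j,\qquad t=c'/r,$$
relative to that under $\Lambda_0$. By Lemma 2 this is a probability density for a small constant $c'$.

Averaging (8) over $\lambda$ removes all products of different bumps, and gives
$$\mathbb E(\tau\mid\omega)=\frac12+\frac{c^2\|B\|_2^2}4\sum_j\omega_jh_j^{2s}.$$
Consequently,
$$\psi(\Lambda_1)-\psi(\Lambda_0)=\frac{c^2\|B\|_2^2}4\,t\sum_jb_jh_j^{2s}=\frac{c^2\|B\|_2^2}4\,c'r.$$

The likelihood ratio for the data at site $v$ is $1+t\sum_jb_jS_{jv}$, where $S_{jv}$ is the conditional mean of $\omega_j$ given those data under $\Lambda_0$. Conditioning additionally on all signs at levels other than $j$ can only increase its second moment. Given those signs, Lemma 3 applies with $u_0,z_0$ equal to the sums over the other levels. By (7), $\mathbb E_0S_{jv}^2\lesssim I_j(n_v)$.

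Minkowski's inequality and Lemma 2 now give
$$\sum_v\chi_v^2\lesssim t^2\sum_v\Big(\sum_jb_j\sqrt{I_j(n_v)}\Big)^2\lesssim c'^2.$$
Choose $c'$ small and apply (6). ∎

## C Proof of Theorem 2

Fix an integer $L\ge2$ and distinct numbers $g_1,\dots,g_L\in[1/4,3/4]$. The matrix $(g_i^k)_{1\le i,k\le L}$ is invertible. Hence there are $\kappa_1,\dots,\kappa_L$ with
$$\sum_i|\kappa_i|=1,\qquad\vartheta:=\sum_i\kappa_ig_i>0,\qquad\sum_i\kappa_ig_i^k=0\quad(2\le k\le L).\tag{9}$$

Fix a level $l$ and write $h=h_l$. Independently for each $D\in\mathcal D_l$, draw an index $i$ with probability $|\kappa_i|$. Set $\sigma_D=\operatorname{sign}\kappa_i$. Let $g=g_i$ on the left half of $D$ and $g=1-g_i$ on the right half. Then $\int g=1/2$ and $\int gB_D=0$.

Define $u,z$ as in Lemma 3, with $u_0=z_0=0$, independent uniform signs $\lambda_D$, and $c$ small. This gives two populations $\Lambda_\pm$ on $\mathcal P_{\rm un}$. By (8),
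$$\psi(\Lambda_\pm)=\tfrac12\pm\tfrac12c^2\|B\|_2^2\,\vartheta h^{2s}.$$
Let $H_v^2$ be the squared Hellinger distance between the two laws of the data at site $v$. Conditioning on $(g,\sigma)$ and using Lemma 3 gives $H_v^2\lesssim I_l(n_v)$.

We next prove a better bound for small sites. The likelihood factorizes over cubes. Consider a cube with $k\le L$ observations, of which $k_1$ lie in its left half. Up to a constant, its factor is the expectation over $i$ and $\lambda_D$ of
$$g_i^{k_1}(1-g_i)^{k-k_1}\prod_{A=0}\{1+\lambda_Dch^\alpha B_D(W)\}\prod_{A=1}\{1+\omega\sigma_D\lambda_Dch^\beta(2Y-1)B_D(W)\}.$$
Expand the products. A term depends on $\omega$ only if it contains an odd number of perturbations from the second product. To survive averaging over $\lambda_D$, it must also contain a perturbation from the first. It therefore vanishes unless $k_1\ge2$. In that case it is a multiple of $\sum_i\kappa_ig_i^{k_1}(1-g_i)^{k-k_1}$, which is zero by (9).

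Thus the two likelihoods agree unless some cube contains more than $L$ observations. Each cube has probability $h^d$ under every site distribution, so
$$H_v^2\le2h^{-d}(n_vh^d)^{L+1}=2n_v(n_vh^d)^L.$$
The sites with $n_vh^d\le n^{-1/L}$ therefore contribute at most 2 to $\sum_vH_v^2$.

Now compare
$$\Lambda_0=\tfrac12(\Lambda_++\Lambda_-),\qquad\Lambda_1=\Lambda_0+\tfrac t2(\Lambda_+-\Lambda_-).$$
By (7), $\chi_v^2\le t^2H_v^2$. Taking $t^2=(\log2)/(1+\sum_vH_v^2)$ in (6) gives, for every $l$,
$$R_{\rm un}^2\ge\frac{c_L\,h_l^{4s}}{1+\sum_vI_l(n_v)\mathbf 1\{n_vh_l^d>n^{-1/L}\}}.\tag{10}$$

It remains to compare this with $r_{\rm un}$. Since $\sum_{j>J}e_j\lesssim1/n\le e_0$, some $j\le J$ has $e_j\gtrsim r_{\rm un}^2/(J+1)$. Let $l=j+q$, where $q$ is the least integer with $2^{qd}\ge C_1(J+1)n^{1/L}$. Every site counted in (10) then has $n_v\ge C_1(j+1)h_j^{-d}$. Also $I_l\le I_j$. Hence
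$$R_{\rm un}^2\ge c_L2^{-4sq}e_j\gtrsim c_L\,n^{-4s/(dL)}(J+1)^{-1-4s/d}\,r_{\rm un}^2.$$
Since $J\lesssim\log n$, taking $L$ large in terms of $\eta$ proves the theorem. ∎

## D Proofs of Lemma 1 and Theorem 3

Let $\mathcal V_j$ consist of the functions that are polynomials of degree at most $\lfloor\bar\gamma\rfloor$ on each cube of $\mathcal D_j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$ in $L_2(g)$. It acts separately on each cube and reproduces these polynomials. Since $\epsilon\le g\le1/\epsilon$, it is uniformly bounded in the supremum norm. Taylor's theorem gives
$$\|a-\Pi_ja\|_\infty\lesssim h_j^\alpha,\qquad\|\mu-\Pi_j\mu\|_\infty\lesssim h_j^\beta.\tag{11}$$
For $T_j=\int(\Pi_ja)(\Pi_j\mu)g$, orthogonality yields
$$\tau-T_j=\int(a-\Pi_ja)(\mu-\Pi_j\mu)g=O(h_j^{2s}).\tag{12}$$
Objects with index $-1$ are defined to be zero.

*Lemma 1 for known $g$.* Put $\delta_j=T_j-T_{j-1}$. The claims about $\delta_j$ follow from (12). The operator $\Delta_j=\Pi_j-\Pi_{j-1}$ is a known orthogonal projection for Lebesgue measure. Write $\Delta_j(w,w')$ for its kernel, and define
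$$\hat\delta_j=2\,\mathbb U_K\{A_1Y_1\Delta_j(W_1,W_2)\}.$$
Since $f=a/2$, its mean is $\frac12\int\mu\,\Delta_ja=\delta_j$.

The conditional means of the summand given $Z_1$ and given $Z_2$ are $A_1Y_1\Delta_ja(W_1)$ and $\Delta_j\mu(W_2)$. Both are $O(h_j^\gamma)$ by (11). The second moment of the summand is at most a constant times
$$\iint\Delta_j(w,w')^2\,dw\,dw'=\operatorname{rank}\Delta_j\lesssim h_j^{-d}.$$
Hoeffding's variance formula gives (2).

*Lemma 1 for unknown $g$.* Write $h=h_j$. For $D\in\mathcal D_j$, choose a uniformly bounded basis vector $\phi_D$ of the polynomials on $D$, zero outside $D$, with $h^{-d}\int\phi_D\phi_D^\top=\mathbf I$. Define
$$\xi_D(Z)=h^{-d}\big(\phi_D(W),\ AY\phi_D(W),\ A\phi_D(W)\phi_D(W)^\top\big).$$
Its mean $\theta_D=(p_D,q_D,\Omega_D)$ is bounded, and the eigenvalues of $\Omega_D$ lie in $[\epsilon,1/\epsilon]$. On $D$ we have $\Pi_ja=\phi_D^\top\Omega_D^{-1}p_D$ and $\Pi_j\mu=\phi_D^\top\Omega_D^{-1}q_D$. Hence
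$$T_j=h^d\sum_D\Phi(\theta_D),\qquad\Phi(p,q,\Omega)=p^\top\Omega^{-1}q.$$

Approximate $\Phi$ by the polynomial
$$\Phi_L(p,q,\Omega)=\epsilon\sum_{k=0}^Lp^\top(\mathbf I-\epsilon\Omega)^kq.$$
On the complex Euclidean ball of radius $\epsilon/2$ about $\theta_D$, we have $\|\mathbf I-\epsilon\Omega\|\le1-\epsilon^2/2$. On this ball $\Phi_L$ is bounded uniformly in $L$, and $|\Phi-\Phi_L|\lesssim(1-\epsilon^2/2)^L$. Take $L=C_0(j+1)$ for a large integer $C_0$. Cauchy's estimates give, at $\theta_D$,
$$|\Phi-\Phi_L|+\|\nabla\Phi-\nabla\Phi_L\|\lesssim h^{2s},\qquad\|\nabla^k\Phi_L\|\le k!\,C^k\quad(k\ge1).\tag{13}$$

Put $\tilde T_j=h^d\sum_D\Phi_L(\theta_D)$ and $\delta_j=\tilde T_j-\tilde T_{j-1}$. The claims about $\delta_j$ follow from (12) and (13).

The functional $\tilde T_j$ is a polynomial of degree at most $L+2$ in expectations. Replace each product of expectations by the corresponding U-statistic to obtain an unbiased estimator $\hat T_j$. Set $\hat\delta_j=\hat T_j-\hat T_{j-1}$. Expanding about the means gives the Hoeffding decomposition
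$$\hat T_j-\tilde T_j=\sum_{k=1}^{L+2}\frac1{k!}\,\mathbb U_K\Big\{h^d\sum_D\nabla^k\Phi_L(\theta_D)\big[\xi_D(Z_1)-\theta_D,\dots,\xi_D(Z_k)-\theta_D\big]\Big\},$$
whose terms are uncorrelated.

Centering each argument is an orthogonal projection, so the second moment of a kernel is at most that of its uncentered version. The uncentered kernel of order $k$ is bounded by $k!\,C^kh^{d-kd}$. It vanishes unless all $k$ points share a cube, which has probability at most $h^{-d}(Ch^d)^k$. For $K\ge2k$, the $k$th term therefore has variance at most
$$\binom Kk^{-1}C^kh^{d-kd}\le h^d\Big(\frac{C'k}{Kh^d}\Big)^k.$$
Suppose $Kh^d\ge C_1(j+1)$ with $C_1$ large. Then $K\ge2(L+2)$, and the ratio in parentheses is at most $1/2$ for every $k\le L+2$. The terms with $k\ge2$ have total variance at most
$$h^d\sum_{k\ge2}\Big(\frac{C'k}{Kh^d}\Big)^22^{2-k}\lesssim\frac{h^{-d}}{K^2}.$$
The same bound holds for $\hat T_{j-1}$.

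By (11) and (13), the uncentered kernel of order one equals
$$\Pi_j\mu+A\,\Pi_ja\,(Y-\Pi_j\mu)+O(h^{2s})=\mu+Aa(Y-\mu)+O(h^\gamma).$$
For $j\ge1$ the leading part cancels in $\hat T_j-\hat T_{j-1}$. For $j=0$ it is bounded and $h=1$. The linear term of $\hat\delta_j$ thus has variance $O(h^{2\gamma}/K)$, which proves (2). ∎

*Theorem 3.* The mean of (3) is $\sum_{j\le J}(1-1/M_j)\int\delta_j\,d\Lambda$. By Lemmas 1 and 2, its absolute bias is at most a constant times
$$\sum_jb_j+h_J^{2s}\lesssim r+n^{-1/2}\lesssim r.$$
The bound (2) remains valid after averaging over $P\sim\Lambda$. Independence of the sites, Minkowski's inequality and Lemma 2 give
$$\operatorname{Var}\hat\psi\lesssim\sum_v\Big(\sum_jb_j\sqrt{\iota_{jv}}\Big)^2\lesssim r^2.$$
The remaining assertions follow from Theorems 1 and 2. ∎

## E Proofs of the Corollaries

*Corollary 1.* In (1) we have
$$e_0\ge\frac1{m+1},\qquad e_j\ge\frac{h_j^{4s}}{1+h_j^{4s+d}\sum_vn_v^2}.$$
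Taking $h_j\asymp(\sum_vn_v^2)^{-1/(4s+d)}$ proves (4). For equal sizes,
$$e_j\le\min\Big\{h_j^{4s},\ \frac{h_j^{4s}}m+\frac{h_j^{2\gamma}}{mK}+\frac{h_j^{-d}}{mK^2}\Big\}.$$
Summing gives $r_{\rm kn}^2\lesssim m^{-1}+(mK^2)^{-4s/(4s+d)}$.

The last term is a weighted geometric mean of $m^{-1}$ and $K^{-8s/d}$, so it is at most their sum. Passing to $r_{\rm un}$ replaces $e_j$ by $h_j^{4s}$ exactly when $K<C_1(j+1)h_j^{-d}$. Hence
$$m^{-1}+K^{-4s/d}\lesssim r_{\rm un}^2\lesssim m^{-1}+\{(\log K)/K\}^{4s/d}.$$
Subject to $mK\le n$, the terms balance at $K\asymp n^{d/(8s+d)}$ in the first model and, up to logarithms, at $K\asymp n^{d/(4s+d)}$ in the second. ∎

*Power laws.* The total size of (5) is of order $m$ if $\zeta<1$, of order $m\log m$ if $\zeta=1$, and of order $m^\zeta$ if $\zeta>1$. For $K\ge1$, at least $\lfloor mK^{-1/\zeta}\rfloor$ sites have size at least $K$.

Let $K_j=h_j^{-2s'-d/2}=h_j^{-4s'\zeta_*}$. At $K=K_j$, the third entry of $I_j(K)$ attains the minimum. It equals the first entry if $s'=s$, and the second otherwise. Therefore
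$$I_j(K_j)=h_j^{4(s-s')},\qquad I_j(K)\le h_j^{4(s-s')}\min\{K/K_j,\ (K/K_j)^2\}.\tag{14}$$
In the first model this gives $M_j\ge mK_j^{-1/\zeta}h_j^{4(s-s')}$, and so
$$e_j\lesssim\min\big\{h_j^{4s},\ m^{-1}h_j^{4s'(1-\zeta_*/\zeta)}\big\}.\tag{15}$$
If $s>d/4$, then $s'>d/4$, and $CK_j\ge C_1(j+1)h_j^{-d}$ for a constant $C\ge1$. Counting sites of size at least $CK_j$ proves (15) in the second model as well.

*Corollary 2, upper bounds.* We sum (15) in three cases.

- If $s>d/4$, then $\zeta_*<1$. For $\zeta>\zeta_*$ the sum is $O(1/m)$ in both models. This is $O(1/n)$ when $\zeta<1$.
- If $s=d/4$, then $\zeta_*=1$. For $\zeta=1$ the sum is $O(m^{-1}\log m)=O(n^{-1}\log^2n)$.
- If $s<d/4$, then $s'=s$ and $\zeta_*>1$. For $\zeta<\zeta_*$ the sum is $O(m^{-\zeta/\zeta_*})$. This is $O(n^{-8s/(4s+d)})$ when $\zeta>1$.

Taking $\zeta=1$ and $m\asymp n/\log n$ in these bounds proves the statement about Zipf's law.

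In the second model with $s\le d/4$, take $\zeta=1$. Since $K_j\le h_j^{-d}$, every site of size at least $C_1(j+1)h_j^{-d}$ has $\tilde I_j=1$. Thus
$$r_{\rm un}^2\lesssim\sum_jh_j^{4s}\min\{1,\ (j+1)h_j^{-d}/m\}\le n^{-4s/d+o(1)}.$$

*Corollary 2, lower bounds.* Since $m\le n$ and $\sum_vn_v^2\le n^2$, (4) gives
$$R_{\rm un}\ge R_{\rm kn}\gtrsim n^{-1/2}+n^{-4s/(4s+d)}.$$
In the second model $M_j=1$ whenever $h_j^{-d}>n$. Hence $r_{\rm un}\gtrsim n^{-2s/d}$, and Theorem 2 applies.

It remains to treat $s=d/4$ in the first model. For every $K$,
$$\sum_jh_j^{-d}I_j(K)\le\sum_j\min\{h_j^{-d},\ K^2h_j^d\}\lesssim K.$$
Let $J'=\lfloor(\log_2n)/d\rfloor$. Summing over sites gives
$$\sum_{j\le J'}e_j^{-1}=\sum_{j\le J'}h_j^{-d}M_j\lesssim n.$$
By the Cauchy–Schwarz inequality, $r_{\rm kn}^2\gtrsim(J'+1)^2/n$. ∎

*Corollary 3.* Sufficiency was proved above. For necessity it suffices to consider the first model. If $\zeta\ge1$, then $m=o(n)$, and (4) rules out the rate $n^{-1/2}$.

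Now let $\zeta=\zeta_*$, which lies in $(1/2,1)$. Comparison with an integral gives
$$\sum_v\min\Big\{\frac{n_v}{K_j},\frac{n_v^2}{K_j^2}\Big\}\lesssim mK_j^{-1/\zeta}\int_0^\infty\min\{x^{-\zeta},x^{-2\zeta}\}\,dx\lesssim mh_j^{4s'}.$$
By (14), $M_j\lesssim1+mh_j^{4s}$. Hence $e_j\gtrsim1/m$ whenever $h_j^{4s}\ge1/m$, and so
$$r_{\rm kn}^2\gtrsim(\log m)/m\asymp(\log n)/n.$$
If $\zeta<\zeta_*$, the sizes are no larger for the same $m$, and still $n\asymp m$. The same lower bound therefore holds, and Theorem 1 completes the proof. ∎
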